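\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\title{Quadratic invariance characterizes the delay patterns for which linear small-gain synthesis is optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discrete-time sub-systems with prescribed $\ell_2$ gains, possibly nonlinear or time-varying, coupled through a linear time-invariant (LTI) interconnection and regulated by a decentralized controller with communication delays. We determine the delay patterns for which, on every interconnection, a linear controller certified by the diagonally scaled small-gain condition stabilizes whenever any controller does. They are exactly the quadratically invariant patterns. For such a pattern, if no LTI controller meets the condition, then an explicit network with the prescribed gains cannot be stabilized by any measurable causal controller, even one that knows the sub-systems. For every other pattern there are interconnections on which a nonlinear controller tolerates an arbitrarily larger gain than every linear one. If the violation involves a missing link, as it does for sparsity patterns, this controller is continuous and piecewise linear. This gives a worst-case counterpart of Witsenhausen's counterexample. For a static interconnection whose sensors read only the sub-system outputs, robust stabilizability under any information graph reduces to block discrete-time diagonal stability of a closed-loop matrix.
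\end{abstract}

\begin{IEEEkeywords}
Input-to-output stability, networked systems, diagonal stability, decentralized control, quadratic invariance.
\end{IEEEkeywords}

\section{Introduction}

Small-gain theorems certify the stability of a large network from one number per sub-system and a description of the coupling~\cite{Vid}. Ofir and Margaliot~\cite{OM} gave such a certificate that retains the signs of the links: the network is stable if $\Gamma A$ is discrete-time diagonally stable (DTDS), where $\Gamma$ collects the gains and $A$ is the interconnection matrix. They name control synthesis as a direction for further work. The obvious method is to look for a linear controller that makes the closed loop pass the test. Whether a better method exists depends on what nonlinear controllers can do with decentralized information.

Relevant results include: (1)~the necessity of diagonal scaling for the \emph{analysis} of a given linear loop with time-varying uncertainty~\cite{MT,Sha}; (2)~the sufficiency of linear \emph{centralized} control, for unstructured uncertainty~\cite{KP} and for absolute stabilizability under structured integral quadratic constraints~\cite{SP}; and (3)~the optimality of linear decisions in static and partially nested teams, both Gaussian~\cite{Rad,HC} and minimax~\cite{GBR}.

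Without nested information, nonlinear controllers can win in the Gaussian setting, as Witsenhausen showed~\cite{Wit}. The worst-case setting has looked different. Linear controllers are optimal for Witsenhausen's own example in the induced $2$-norm~\cite{Rot}, and for some other minimax teams with signaling~\cite{Gat}. Quadratic invariance (QI) characterizes convexity of the search over linear controllers~\cite{RL,LL}, but this does not say when the search may be confined to them.

Here, we show that QI answers this question for discrete-time networks with an LTI interconnection and delay constraints. For a QI pattern, scaled small-gain synthesis is exact among all measurable causal controllers (Theorem~\ref{thm:qi}). Unlike in~\cite{SP}, the controller is decentralized, and it is only asked to map finite-energy disturbances to finite-energy signals, with no uniform bound. It may even be tailored to the sub-systems. For every pattern that is not QI, the advantage of nonlinear control is unbounded over the compatible interconnections (Theorem~\ref{thm:nonqi}). If the violation involves a missing link, two stations using piecewise linear maps already achieve this. We know of no earlier example in which continuous controllers beat all linear ones in the induced $2$-norm of a decentralized LTI problem.

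The next section recalls diagonal stability and QI. Section~\ref{sec:main} states and proves the main results, and Section~\ref{sec:app} applies them to static networks. The last section lists questions that remain open.

We write $\|\cdot\|$ for the Euclidean norm, the induced matrix norm, and the $\ell_2$-induced norm of an operator. Signals vanish at negative times. For a set of times $I$, let $\|x\|_I^2:=\sum_{t\in I}\|x(t)\|^2$, and let $\|x\|_T:=\|x\|_{[0,T]}$, with $\|x\|_{-1}=0$. The unit delay is $S$, and $[a]_+:=\max\{a,0\}$.

\section{Preliminaries}

\subsection{Discrete-time diagonal stability}
Fix dimensions $m_1,\dots,m_n$. A \emph{scaling} is a matrix
\[
D=\diag(d_1I_{m_1},\dots,d_nI_{m_n}),\qquad d_i>0.
\]
A square matrix $M$ is \emph{block DTDS} if $M^\top DM\prec D$ for some scaling $D$, that is, if $\|D^{1/2}MD^{-1/2}\|<1$. For $m_i\equiv1$ this is the usual DTDS property. Given gains $\gamma_i>0$, let $\Gamma:=\diag(\gamma_1I_{m_1},\dots,\gamma_nI_{m_n})$.

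\begin{Proposition}[\cite{OM}]\label{prop:om}
In discrete or continuous time, suppose that
\begin{equation}\label{eq:gain}
\|y_i\|_T\le\gamma_i\|u_i\|_T+\beta_i\quad\text{for all }T
\end{equation}
for every sub-system $G_i:u_i\mapsto y_i$, and that the loop $u=v+Ay$ is well-posed. If $\Gamma A$ is block DTDS, then there are $\rho,\beta$ such that $\|y\|_T\le\rho\|v\|_T+\beta$ for all $v$ and $T$.
\end{Proposition}

\subsection{Quadratic invariance}
Control station $k$ applies a signal $w_k$, and sensor $l$ produces a signal $z_l$. A \emph{delay pattern} $(\tau,p)$ consists of numbers
\[
\tau_{kl}\in\{0,1,\dots,\infty\},\qquad p_{lk}\in\{1,2,\dots,\infty\}.
\]
Station $k$ receives $z_l$ with delay $\tau_{kl}$, and $w_k$ needs at least $p_{lk}$ steps to reach $z_l$ through the interconnection. A \emph{sparsity pattern} has $\tau_{kl}\in\{0,\infty\}$. The pattern is QI~\cite{RCL} if
\begin{equation}\label{eq:qi}
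\tau_{kl}\le\tau_{kl'}+p_{l'k'}+\tau_{k'l}\quad\text{for all }k,l,k',l'.
\end{equation}
Thus, no station can learn about a measurement through the plant sooner than it is told directly.

\section{A condition for stabilizability of a networked system}\label{sec:main}

Consider $n$ causal discrete-time sub-systems with $u_i(t),y_i(t)\in\R^{m_i}$ that satisfy~\eqref{eq:gain}. They are interconnected by
\begin{equation}\label{eq:plant}
\begin{aligned}
u&=v_u+Ay+B(w+v_w),\\
z&=v_z+Cy+E(w+v_w),
\end{aligned}
\end{equation}
where $v:=(v_u,v_w,v_z)$ is an external input and $A,B,C,E$ are causal LTI operators, not necessarily stable. The interconnection is \emph{compatible} with $p$ if the impulse response of each block $E_{lk}$ vanishes at lags smaller than $p_{lk}$.

A \emph{controller} is any family of Borel maps
\[
w_k(t)=f_{k,t}\bigl(z_l(t'):\ t'\le t-\tau_{kl},\ \text{all }l\bigr).
\]
It may be nonlinear, time-varying and adaptive, with unbounded memory. It \emph{stabilizes} the network if $u,y,w,z\in\ell_2$ for every $v\in\ell_2$. The loop is well-posed for strictly causal sub-systems, and we assume well-posedness otherwise.

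One particular sub-system will play a special role. Let $\psi(x):=\sin x/\max\{1,\|\sin x\|\}$, with the sine taken entrywise. Define $G_i^*$ by $y_i(0)=0$, $c_i(0)=0$ and
\begin{equation}\label{eq:star}
\begin{aligned}
y_i(t+1)&=\sqrt{c_i(t)}\;\psi\bigl((t+1)u_i(t)\bigr),\\
c_i(t+1)&=c_i(t)-\|y_i(t+1)\|^2+\gamma_i^2\|u_i(t)\|^2 .
\end{aligned}
\end{equation}
Then $c_i(t)=\gamma_i^2\|u_i\|_{t-1}^2-\|y_i\|_t^2\ge0$, so~\eqref{eq:gain} holds with $\beta_i=0$. We also use \emph{first-order} sub-systems. By this we mean strictly causal linear time-varying systems with a scalar state that satisfy~\eqref{eq:gain} with $\beta_i=0$.

We can now state the two main results.

\begin{Theorem}\label{thm:qi}
Let $(\tau,p)$ be QI and let~\eqref{eq:plant} be compatible with $p$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some controller stabilizes the network for every choice of first-order sub-systems.
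\item[(b)] Some controller stabilizes the single network with $G_i=G_i^*$, $i=1,\dots,n$.
\item[(c)] There are an LTI controller and a scaling $D$ such that the map $(y,v)\mapsto(u,w,z)$ defined by~\eqref{eq:plant} and the controller is bounded on $\ell_2$, and its block $M:y\mapsto u$ satisfies
\[
\|D^{1/2}\Gamma MD^{-1/2}\|<1.
\]
\end{enumerate}
The controller in (c) makes the network finite-gain stable for all sub-systems satisfying~\eqref{eq:gain}.
\end{Theorem}

\begin{Theorem}\label{thm:nonqi}
Suppose that $(\tau,p)$ violates~\eqref{eq:qi}, and let $\kappa\ge1$. There is an interconnection compatible with $p$, with $n=1$ and a finite impulse response, that has the following properties.
\begin{enumerate}
\item[(i)] A nonlinear controller achieves $\|u\|_T\le\sqrt2\,\|y\|_T+c\|v\|_T$ for some $c$. It makes the network finite-gain stable for every sub-system with gain $\gamma_1\le1/2$.
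\item[(ii)] Under every linear controller, time-varying or not, the map $y\mapsto u$ has induced norm larger than $\kappa$. No linear controller stabilizes the network for all first-order sub-systems with $\gamma_1=1/\kappa$.
\end{enumerate}
If~\eqref{eq:qi} is violated with $\tau_{kl}=\infty$, then the controller in (i) can be taken globally Lipschitz, piecewise linear, and memoryless apart from the imposed delays.
\end{Theorem}

\begin{Remark}
Together the theorems say that (a) implies (c) for all compatible interconnections and all gains if and only if $(\tau,p)$ is QI. Every violation in a sparsity pattern has $\tau_{kl}=\infty$. For the remaining violations our controller uses a discontinuous map.
\end{Remark}

\begin{Remark}
In (b) the sub-systems are known exactly. When (c) fails, the obstacle is therefore not a lack of knowledge that identification could remove.
\end{Remark}

The proofs rely on a converse small-gain theorem for an arbitrary causal interconnection. Its idea is to treat the unused gain of each sub-system as a budget, and to weight each sub-system by the reciprocal of its budget. This is in the spirit of Blackwell's approachability strategy~\cite{Bla}. The realization in Step~2 is an interpolation of the kind used in model validation~\cite{PKT}.

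\begin{Proposition}\label{prop:conv}
Let $(y,v')\mapsto(\tilde u,o)$ be any causal map, and let $u=v_u+\tilde u$. For a scaling $D$ and $\lambda>0$, put
\begin{equation}\label{eq:xieta}
\xi:=(D^{1/2}y,\sqrt\lambda\,v'),\qquad \eta:=(D^{1/2}\Gamma\tilde u,\,o).
\end{equation}
Assume:
\begin{enumerate}
\item[(H)] For every scaling $D$, all $\lambda,\varepsilon>0$ and all $\theta\in(0,1)$, each finite initial segment of $(y,v')$ can be continued over a finite interval $I$ so that $\varepsilon\le\|\xi\|_I^2\le2\varepsilon$ and $\|\eta\|_I\ge\theta\|\xi\|_I$.
\end{enumerate}
Then there are first-order sub-systems and $(v_u,v')\in\ell_2$ for which the closed loop has $(u,o)\notin\ell_2$. The same is true with the sub-systems $G_i^*$.
\end{Proposition}

\begin{IEEEproof}
\emph{Step 1: a trajectory.} At time $0$ set $y=0$ and $v'=0$, and choose $v_u(0)$ so that every $u_i(0)\ne0$. Set $v_u=0$ from then on. We divide the later times into phases $j=1,2,\dots$.

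Let $b_i^j$ be $\gamma_i^2$ times the energy of $u_i$, minus the energy of $y_i$, both taken over the times before phase $j$. Then $b_i^1>0$. Suppose that all $b_i^j>0$. Phase $j$ consists of one idle step, with $y=0$ and $v'=0$, followed by the continuation given by (H) for
\[
d_i=\frac1{b_i^j},\quad \varepsilon=\varepsilon_j:=\frac1{j+3},\quad \lambda=\frac1{\varepsilon_j},\quad \theta^2=1-\varepsilon_j .
\]
With norms taken over the phase, let
\[
Y_{ij}:=\frac{\|y_i\|^2}{b_i^j},\quad U_{ij}:=\frac{\gamma_i^2\|u_i\|^2}{b_i^j},\quad O_j:=\|o\|^2,
\]
and $e_j:=\|\xi\|^2\in[\varepsilon_j,2\varepsilon_j]$. Then
\begin{equation}\label{eq:phase}
\sum_iY_{ij}\le e_j\le\tfrac12,\qquad O_j+\sum_iU_{ij}\ge(1-\varepsilon_j)e_j .
\end{equation}
Also,
\[
b_i^{j+1}/b_i^j=1-Y_{ij}+U_{ij}\ge(1-Y_{ij})(1+U_{ij})>0,
\]
so the construction continues. Multiplying over $i$ and using~\eqref{eq:phase} gives
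\[
(1+O_j)\prod_i\frac{b_i^{j+1}}{b_i^j}\ge(1-e_j)\bigl(1+(1-\varepsilon_j)e_j\bigr)\ge1-6\varepsilon_j^2 .
\]
Note that $\prod_j(1-6\varepsilon_j^2)>0$.

Suppose that $(u,o)\in\ell_2$. Then $\prod_j(1+O_j)$ is finite and the $b_i^j$ are bounded above. By the last display they are also bounded away from zero. Hence $\sum_j(O_j+\sum_iU_{ij})<\infty$, which contradicts~\eqref{eq:phase} since $\sum_j\varepsilon_j=\infty$. Thus $(u,o)\notin\ell_2$. On the other hand, the energy of $v'$ in phase $j$ is at most $2\varepsilon_j^2$, so $v'\in\ell_2$.

Denote this trajectory by $u^\circ,y^\circ$. In each phase, $y_i^\circ$ spends less than the budget accumulated before the idle step. Therefore
\begin{equation}\label{eq:lag}
\|y_i^\circ\|_{t+1}\le\gamma_i\|u_i^\circ\|_{t-1}\quad\text{for all }t\ge0.
\end{equation}

\emph{Step 2: first-order sub-systems.} Drop the index $i$, and let $b(t):=\gamma^2\|u^\circ\|_{t-1}^2-\|y^\circ\|_{t-1}^2$. By~\eqref{eq:lag}, $b(t)\ge\|y^\circ(t)\|^2$. With $x(0)=0$ and the convention $0/0=0$, define
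\begin{align*}
y(t)&=\frac{y^\circ(t)}{\sqrt{b(t)}}\,x(t),\\
x(t+1)&=\frac{b(t)-\|y^\circ(t)\|^2}{\sqrt{b(t)b(t+1)}}\,x(t)+\frac{\gamma^2u^\circ(t)^\top u(t)}{\sqrt{b(t+1)}} .
\end{align*}
Since $b(t+1)=b(t)-\|y^\circ(t)\|^2+\gamma^2\|u^\circ(t)\|^2$, the Cauchy--Schwarz inequality gives
\[
x(t+1)^2\le x(t)^2-\|y(t)\|^2+\gamma^2\|u(t)\|^2
\]
for every input. So the gain is at most $\gamma$. The input $u^\circ$ yields $x(t)=\sqrt{b(t)}$ and $y=y^\circ$. The closed loop has a unique solution, so it follows the trajectory of Step~1.

\emph{Step 3: the sub-systems $G_i^*$.} We change $v_u$ so that $y=y^\circ$ and $\|u_i(t)\|\ge\|u_i^\circ(t)\|$ for all $t$. This leaves $\tilde u$ and $o$ unchanged. Suppose that it has been done for $y$ up to time $t$ and for $u$ up to time $t-1$. By~\eqref{eq:lag}, $c_i(t)\ge\|y_i^\circ(t+1)\|^2$.

Consider the closed cube of side $2\pi/(t+1)$ that has a corner at $u_i^\circ(t)$ and extends away from the origin in every coordinate. The map $x\mapsto\psi((t+1)x)$ sends it onto the closed unit ball. Hence some $u_i(t)$ in this cube gives $y_i(t+1)=y_i^\circ(t+1)$. The change in $v_u(t)$ is $O(1/(t+1))$, so $v_u\in\ell_2$, and still $(u,o)\notin\ell_2$.
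\end{IEEEproof}

To verify (H) we need disturbances of a controlled size. The next result is a localized form of the optimality of linear decisions in static minimax teams~\cite{GBR}. It is proved in the Appendix.

\begin{Lemma}\label{lem:team}
Let $P$ and $B_\alpha,C_\alpha$, $\alpha=1,\dots,q$, be matrices, with $[B_1\ \cdots\ B_q]$ of full column rank. Suppose that
\[
0<\theta<\sigma:=\min_{K_1,\dots,K_q}\Bigl\|P+\sum_\alpha B_\alpha K_\alpha C_\alpha\Bigr\|.
\]
Then there is $R\ge1$ with the following property. For every vector $\eta_0$, all Borel maps $f_\alpha$ and every $\rho>0$, some $\xi$ with $\rho\le\|\xi\|\le R\rho$ satisfies
\[
\Bigl\|\eta_0+P\xi+\sum_\alpha B_\alpha f_\alpha(C_\alpha\xi)\Bigr\|\ge\theta\|\xi\| .
\]
\end{Lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:qi}]
Assume (c), and let $\theta<1$ be the norm appearing there. By~\eqref{eq:gain} and Minkowski's inequality,
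\[
\|D^{1/2}y\|_T\le\|D^{1/2}\Gamma u\|_T+c\le\theta\|D^{1/2}y\|_T+c'\|v\|_T+c
\]
for some constants $c,c'$. This bounds $y$, and hence $u,w,z$. The last assertion, (a) and (b) follow.

Now assume that (c) fails, and fix any controller. Let $v':=(v_w,v_z)$, $o:=(w,z)$ and $\tilde u:=u-v_u$. By Proposition~\ref{prop:conv}, it suffices to verify (H). Fix $D,\lambda,\varepsilon,\theta$. With $\xi,\eta$ as in~\eqref{eq:xieta} and $\zeta:=z-Ew$, Eq.~\eqref{eq:plant} becomes
\[
\eta=T_1\xi+T_2w,\qquad \zeta=T_3\xi,
\]
where the $T_j$ are causal and LTI. Call a linear map $Q$ \emph{admissible} if $Q_{kl}(t,t')=0$ whenever $t'>t-\tau_{kl}$.

\emph{Step 1: reduction to a static team, as in~\cite{HC}.} We claim that $w_k(t)$ is a Borel function of the values $\zeta_l(t')$ with $t'\le t-\tau_{kl}$. Indeed, $w_k(t)$ depends on $z_{l'}=\zeta_{l'}+(Ew)_{l'}$ up to time $t-\tau_{kl'}$. The second term involves $w_{k'}$ up to time $t-\tau_{kl'}-p_{l'k'}<t$. By induction on $t$, these values depend on $\zeta_l$ only up to time $t-\tau_{kl'}-p_{l'k'}-\tau_{k'l}$. By~\eqref{eq:qi}, this is at most $t-\tau_{kl}$.

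\emph{Step 2: a finite horizon.} Let $T_j^L$ be the restriction of $T_j$ to $L$ consecutive times, and let
\[
\sigma_L:=\min_{Q\text{ admissible}}\|T_1^L+T_2^LQT_3^L\| .
\]
We claim that $\sigma_L>\theta$ for some $L$. The argument is by averaging over time shifts, as in~\cite{SD}.

Suppose not, and let $Q_L$ be a minimizer for each $L$. The block of $T_1^L+T_2^LQ_LT_3^L$ from $\sqrt\lambda\,v_z$ to $w$ is $Q_L/\sqrt\lambda$, so $\|Q_L\|\le\sqrt\lambda$. Along a subsequence, the averages $L^{-1}\sum_tQ_L(t+j,t)$ converge for every $j\ge0$. The limits form the impulse response of an admissible LTI operator $Q$.

Fix $L'$. Restriction to a time window is multiplicative on causal operators and does not increase norms. So every restriction $Q'$ of $Q_L$ to a window of length $L'$ satisfies $\|T_1^{L'}+T_2^{L'}Q'T_3^{L'}\|\le\theta$. Average over the windows and let $L\to\infty$ along the subsequence. This gives the same bound for the restriction of $Q$. Since $L'$ is arbitrary,
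\[
\|T_1+T_2QT_3\|\le\theta.
\]
Let $K:=\sum_{j\ge0}(-QE)^jQ$. The sum is finite at each lag because $E$ is strictly causal, and $K$ is admissible by~\eqref{eq:qi}. The controller $w=Kz$ is equivalent to $w=Q\zeta$. It therefore satisfies (c), a contradiction.

\emph{Step 3: verification of (H).} Take $L$ with $\sigma_L>\theta$, and fix any initial segment. By Step~1, on the next $L$ times
\[
\eta=\eta_0+T_1^L\xi+\sum_\alpha B_\alpha f_\alpha(C_\alpha\xi).
\]
Here $\alpha=(k,t)$, $B_\alpha$ is the block column of $T_2^L$ that multiplies $w_k(t)$, and $C_\alpha$ consists of the rows of $T_3^L$ available to station $k$ at time $t$. Only $\eta_0$ and the $f_\alpha$ depend on the initial segment. The matrix $T_2^L$ has full column rank because $w$ is a part of $\eta$.

Lemma~\ref{lem:team} applies with $\sigma=\sigma_L$. It gives a continuation with $\varepsilon/R^2\le\|\xi\|^2\le\varepsilon$ and $\|\eta\|\ge\theta\|\xi\|$, where $R$ does not depend on the initial segment. Concatenate such continuations until their total energy first reaches $\varepsilon$. This proves (H).
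\end{IEEEproof}

\subsection{The case of patterns that are not quadratically invariant}

The Lipschitz controller in Theorem~\ref{thm:nonqi} rests on a simple fact. If two nonnegative numbers are never positive together, then both can be recovered from their difference. Two linear functionals can be recovered from their difference only if they are parallel. We encode a point of the plane by its coordinates in a fine fan of rays. Each pair of non-adjacent coordinates then passes through one scalar channel without loss. A linear encoder must make all such pairs nearly parallel, and the Cauchy--Binet formula shows that it then has a large norm.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:nonqi}]
In a violation of~\eqref{eq:qi} we have $k\ne k'$ and $l\ne l'$. Renumbering the stations and the sensors separately, we may assume that
\[
\tau_{21}>h:=\tau_{22}+p_{21}+\tau_{11}.
\]
All other stations will have no effect, and all other sensors will read only noise. We describe the interconnection for $v=0$; the input $v$ enters as in~\eqref{eq:plant}. Write $s:=w_1$.

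In each of the two cases below we prove two facts.
\begin{enumerate}
\item[(F1)] A nonlinear controller gives $\|u\|_T\le\sqrt2\|y\|_T+c\|v\|_T$ and $\|(w,z)\|_T\le c(\|y\|_T+\|v\|_T)$.
\item[(F2)] Under any linear controller, the map $y\mapsto u$ has norm larger than $\kappa$ on a finite window starting at time $0$.
\end{enumerate}
Since $\sqrt2/2<1$, (F1) implies (i). A time shift of a linear controller is again a linear controller, so (F2) holds for a window starting at any time. Scale the corresponding input to the energy required in (H). The earlier history only adds a fixed signal to $u$, so one of the two signs of this input gives $\|u\|_I\ge\kappa\|y\|_I$. Thus (H) holds for $\gamma_1=1/\kappa$, and Proposition~\ref{prop:conv} gives (ii).

For a linear controller, let $F$ denote the matrix coefficient of $z_1(0)$ in $s(\tau_{11})$.

\emph{Case 1: $\tau_{21}=\infty$.} Take an integer $N\ge32\pi\kappa^2$. Let
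\[
a_j:=\bigl(\cos\tfrac{2\pi j}{N},\ \sin\tfrac{2\pi j}{N}\bigr)^\top,\qquad H:=[a_1\ \cdots\ a_N].
\]
List the unordered pairs of distinct indices that are not cyclically adjacent as $(j_\alpha,k_\alpha)$, $\alpha=1,\dots,q$. Define an increasing sequence by $\mu_0:=0$ and
\[
\mu_\alpha:=32\kappa^2q\,(1+2\kappa^2\mu_{\alpha-1}^2)^{q/2}.
\]
Let $y$ consist of $x\in\R^2$, $\nu\in\R^q$ and $N$ unused coordinates. Let $s\in\R^N$ and $w_2\in\R^q$. The measurements are
\[
z_1=x,\qquad z_{2,\alpha}=\nu_\alpha+\mu_\alpha S^{p_{21}+\alpha}(s_{j_\alpha}-s_{k_\alpha}),
\]
and
\begin{equation}\label{eq:u}
u=\begin{bmatrix}s\\ 2\kappa\,(S^{\tau_{11}}x-Hs)\\ \bigl(\mu_\alpha S^{\tau_{22}+p_{21}+\alpha}s_{j_\alpha}-w_{2,\alpha}\bigr)_{\alpha=1}^q\end{bmatrix}.
\end{equation}

\emph{Proof of (F1).} For $x\in\R^2$, let $f(x)\in\R^N$ be the unique nonnegative vector that is supported on two adjacent indices and satisfies $Hf(x)=x$. The map $f$ is piecewise linear and Lipschitz. Projecting $x$ on the bisector of its sector gives
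\[
\|f(x)\|\le\sum_jf_j(x)\le\|x\|/\cos(\pi/N)\le\sqrt2\,\|x\|.
\]
Use the controller
\[
s(t)=f\bigl(z_1(t-\tau_{11})\bigr),\qquad w_{2,\alpha}(t)=[z_{2,\alpha}(t-\tau_{22})]_+ .
\]
For $v=0$ the second block of~\eqref{eq:u} vanishes. The numbers $s_{j_\alpha},s_{k_\alpha}$ are nonnegative and at least one is zero, so $s_{j_\alpha}=[s_{j_\alpha}-s_{k_\alpha}]_+$. Entry $\alpha$ of the third block at time $t$ is therefore at most $|\nu_\alpha(t-\tau_{22})|$ in absolute value. Hence
\[
\|u\|_T^2\le2\|x\|_T^2+\|\nu\|_T^2\le2\|y\|_T^2.
\]
The map $(y,v)\mapsto(u,w,z)$ is a finite composition of delays and Lipschitz maps that fix the origin. This gives (F1).

\emph{Proof of (F2).} Suppose that a linear controller gives norm at most $\kappa$ on $[0,h+q]$. Let $x$ be an impulse at time $0$, equal to a unit vector $e$.

First take $\nu=0$. Then $s(t)=0$ for $t<\tau_{11}$, and $s(\tau_{11})=Fe$. The first two blocks of $u(\tau_{11})$ show that
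\begin{equation}\label{eq:F}
\|F\|\le\kappa,\qquad\|I_2-HF\|\le\tfrac12 .
\end{equation}

Let $F_j$ be row $j$ of $F$. Fix $\alpha$, and choose $e$ with $(F_{j_\alpha}-F_{k_\alpha})e=0$. Put $t_\beta:=\tau_{11}+p_{21}+\beta$. We now use $\nu$ to cancel the second measurement up to time $t_\alpha$. Recursively in $t$, set
\[
\nu_\beta(t):=-\mu_\beta\,(s_{j_\beta}-s_{k_\beta})(t-p_{21}-\beta),\qquad t\le t_\alpha,
\]
for all $\beta$, and set $\nu=0$ afterwards. Then $z_2=0$ on $[0,t_\alpha]$. Again $s(t)=0$ for $t<\tau_{11}$ and $s(\tau_{11})=Fe$.

It follows that $\nu_\beta(t)=0$ for $t<t_\beta$, and that $\nu_\alpha(t_\alpha)=0$ by the choice of $e$. So only the components $\beta<\alpha$ of $\nu$ can be nonzero, and only at the times $t_1,\dots,t_\alpha$. These components involve $s$ at distinct earlier times. Since $s$ is a part of $u$,
\[
\|\nu(t)\|^2\le2\mu_{\alpha-1}^2\|s\|_{t-1}^2\le2\kappa^2\mu_{\alpha-1}^2\|y\|_{t-1}^2 .
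\]
The total energy of $y$ is thus at most $(1+2\kappa^2\mu_{\alpha-1}^2)^q$.

By time $h+\alpha=t_\alpha+\tau_{22}$, station~2 has received only zeros, so $w_2(h+\alpha)=0$. Entry $\alpha$ of the third block of $u(h+\alpha)$ is then $\mu_\alpha F_{j_\alpha}e$. The norm bound and the definition of $\mu_\alpha$ give $|F_{j_\alpha}e|\le1/(32\kappa q)$. Consequently,
\[
\left|\det\begin{bmatrix}F_{j_\alpha}\\F_{k_\alpha}\end{bmatrix}\right|=\|F_{j_\alpha}-F_{k_\alpha}\|\,|F_{j_\alpha}e|\le\frac1{16q}.
\]

By the Cauchy--Binet formula,
\[
\det(HF)=\sum_{j<k}\det[a_j\ a_k]\,\det\begin{bmatrix}F_j\\F_k\end{bmatrix}.
\]
The non-adjacent pairs contribute at most $1/16$ in absolute value. The adjacent pairs contribute at most
\[
\sin\frac{2\pi}N\sum_{j\bmod N}\|F_j\|\,\|F_{j+1}\|\le\frac{2\pi}N\cdot2\kappa^2\le\frac18 .
\]
Hence $|\det(HF)|\le3/16$. But~\eqref{eq:F} implies $|\det(HF)|\ge1/4$. This contradiction proves (F2).

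\emph{Case 2: $h<\tau_{21}<\infty$.} Let $y,w_2\in\R^2$, let $s$ be a scalar, and put
\[
z_1=y,\qquad z_2=S^{p_{21}}s,\qquad u=2\kappa\,(S^hy-w_2).
\]
For a linear controller, let $y$ be an impulse equal to a unit vector $e$ with $Fe=0$. Then $s=0$ on $[0,\tau_{11}]$, so station~2 has received only zeros by time $h$. Thus $u(h)=2\kappa e$, which proves (F2).

For (F1) we use a scale-invariant version of Shannon's dimension-reducing curves~\cite{Shn}. Identify $\R^2$ with $\mathbb C$ and let $\omega:=4\pi\kappa$. The spiral $g(s):=|s|\exp(\mathrm i\omega\log|s|)$, with $g(0):=0$, is Lipschitz. For $x\ne0$, let $f(x)$ be the largest $s\in(0,|x|]$ for which $g(s)$ has the same argument as $x$, and let $f(0):=0$. Then $f$ is Borel, $f(x)\le|x|$, and
\[
|x-g(f(x))|\le(1-\exp(-2\pi/\omega))\,|x|\le|x|/(2\kappa).
\]
Use $s(t)=f(z_1(t-\tau_{11}))$ and $w_2(t)=g(z_2(t-\tau_{22}))$. Applying the last bound to the noisy measurement $z_1$, and using that $g$ is Lipschitz, gives $\|u\|_T\le\|y\|_T+c\|v\|_T$. The bound on $(w,z)$ follows from $f(x)\le|x|$ and $|g(s)|=|s|$.
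\end{IEEEproof}

\section{Applications}\label{sec:app}

In this section $A,B,C$ are constant matrices and $E=0$. Thus the stations affect the sensors only through the sub-systems, as in the model of~\cite{OM}. We may take $p\equiv\infty$, so \emph{every} pattern $\tau$ is QI. Call the network \emph{robustly stabilizable} if one controller stabilizes it for all sub-systems satisfying~\eqref{eq:gain}.

Let $\mathcal E$ be an arbitrary set of pairs $(k,l)$. In discrete time, let $\tau_{kl}=0$ for $(k,l)\in\mathcal E$ and $\tau_{kl}\ge1$ otherwise. In continuous time, station $k$ may use $z_l$ up to the present if $(k,l)\in\mathcal E$, and otherwise with a delay of at least some fixed $\delta>0$. There we make a mild assumption on the controller. For measurements that are constant on the intervals $[j\delta,(j+1)\delta)$, its output is locally square integrable, and the means of the output over these intervals are Borel functions of the measured values.

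\begin{Corollary}\label{cor:static}
In discrete or continuous time, this network is robustly stabilizable if and only if $\Gamma(A+BKC)$ is block DTDS for some constant matrix $K$ whose blocks vanish outside $\mathcal E$. If $C=I$ and $z_l$ measures $y_l$, this is equivalent to the linear matrix inequality (LMI)
\begin{equation}\label{eq:lmi}
\begin{bmatrix}X&\Gamma(AX+BY)\\(AX+BY)^\top\Gamma&X\end{bmatrix}\succ0
\end{equation}
in a scaling $X$ and a matrix $Y$ whose blocks vanish outside $\mathcal E$. If $B=I$ and $w_k$ acts on $u_k$, the same holds with $XA+YC$ in place of $AX+BY$.
\end{Corollary}

\begin{IEEEproof}
Sufficiency is Proposition~\ref{prop:om}. In discrete time, robust stabilizability implies (c) of Theorem~\ref{thm:qi}. The lag-zero coefficient of a causal LTI operator has norm at most that of the operator. So the lag-zero coefficient $K$ of the controller in (c) is as required.

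In continuous time, consider sub-systems that average their input over each interval, apply a first-order discrete-time sub-system, and hold its output. They satisfy~\eqref{eq:gain} by Jensen's inequality. If $v$ is constant on the intervals, then the interval means satisfy the discrete-time equations, with a controller having $\tau_{kl}=1$ outside $\mathcal E$. The means of an $L_2$ signal lie in $\ell_2$, so (a) of Theorem~\ref{thm:qi} holds and the discrete-time case applies.

For the LMIs use a Schur complement. Take $X=D^{-1}$ and $Y=KX$ in the first case, and $X=D$ and $Y=XK$ in the second.
\end{IEEEproof}

This change of variables is a standard way to obtain a sufficient condition for structured feedback~\cite{GBP}. Corollary~\ref{cor:static} shows that here it loses nothing against any controller, for any information graph.

For the rank one connections studied in~\cite{OM}, the limit of local feedback has a closed form.

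\begin{Corollary}
Let $n\ge2$, $m_i\equiv1$, $B=C=I$, $\mathcal E=\{(i,i):1\le i\le n\}$, and $A=\diag(s_1,\dots,s_n)+kg^\top$. Suppose that the numbers $c_i:=\gamma_i|k_ig_i|$ are positive, with $c_1$ the largest, and let $\bar c:=c_2+\dots+c_n$. The network is robustly stabilizable if and only if
\[
\begin{cases}c_1+\bar c<2,&\text{when }c_1\le\bar c,\\ c_1\bar c<1,&\text{when }c_1>\bar c.\end{cases}
\]
\end{Corollary}

\begin{IEEEproof}
DTDS is preserved by diagonal similarities and by changing the signs of rows. By Corollary~\ref{cor:static}, we must therefore decide whether $M:=\Delta+aa^\top$ is DTDS for some diagonal $\Delta$, where $a_i:=\sqrt{c_i}$. As $M$ is symmetric, this means $\|M\|<1$.

If $c_1\le\bar c$, the $c_i$ are the sides of a closed polygon. Hence there is a diagonal unitary $U$ with $Ua\perp a$, and
\[
2\|M\|\ge\|M-UMU^*\|=\|a\|^2=c_1+\bar c.
\]
Equality holds for $\Delta=-\tfrac12\|a\|^2I_n$.

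If $c_1>\bar c$, the first row shows that $\|M\|\ge\sqrt{c_1\bar c}$. Equality holds for $\Delta=-\diag(c_1,\bar c,\dots,\bar c)$, since every eigenvalue of $M$ is then $\pm\sqrt{c_1\bar c}$ or $-\bar c$.
\end{IEEEproof}

Without control and with $s_i=0$, the DTDS condition is $\sum_ic_i<1$~\cite[Corollary~1]{OM}. So if no sub-system dominates, local feedback doubles the admissible gains, and no controller with this information can do better.

\section{Discussion}

For discrete-time LTI interconnections, we showed that the scaled small-gain condition marks the exact limit of decentralized stabilization when the delay pattern is QI. For every other pattern, restricting attention to linear controllers can cost an arbitrarily large factor in the admissible gain. Quadratic invariance thus characterizes not only when linear synthesis is convex, but also when it is enough.

Several questions remain. First, Case~1 in the proof of Theorem~\ref{thm:nonqi} uses only that $\tau_{21}>h+q$, but $q$ grows with $\kappa$. We do not know for which patterns with finite delays \emph{continuous} controllers have an advantage. Second, Theorem~\ref{thm:qi} uses time-varying sub-systems, and $G_i^*$ has no finite incremental gain. The theorem makes no claim of necessity for sub-systems that are known to be LTI, or to be time-invariant with a given incremental gain. Finally, in continuous time we treated only static interconnections.

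\section*{Appendix: Proof of Lemma~\ref{lem:team}}

The dual of the spectral norm is the nuclear norm. By the Hahn--Banach theorem, there is a matrix $W$ with
\[
\tr(W^\top W)^{1/2}=1,\quad\tr(W^\top P)=\sigma,\quad C_\alpha W^\top B_\alpha=0
\]
for all $\alpha$. Let $X:=(W^\top W)^{1/2}+\delta I$, with $\delta>0$, and let $g$ be the centered Gaussian density with covariance $X$. Since $\nabla g=-gX^{-1}\xi$, the Cauchy--Schwarz inequality gives
\[
J:=\int\|\xi\|\,\|W\nabla g\|\,\mathrm d\xi\le\bigl(\tr X\cdot\tr(WX^{-1}W^\top)\bigr)^{1/2}.
\]
The second trace is at most $1$, and the first tends to $1$ as $\delta\to0$. Fix $\delta$ so that $\theta J<\sigma$.

Let $\chi$ be smooth, with $\chi(0)=0$, $0\le\chi'\le1$, and $\chi'$ supported in a compact subinterval of $(0,g(0))$. Put $\varphi:=\chi\circ g$. By dominated convergence, we can choose $\chi$ close enough to the identity on $[0,g(0)]$ that
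\begin{equation}\label{eq:app}
\sigma\int\varphi\,\mathrm d\xi>\theta J .
\end{equation}
The function $\varphi$ is smooth and compactly supported, and $\|W\nabla\varphi\|\le\|W\nabla g\|$. Moreover, $\nabla\varphi$ vanishes outside an annulus $\rho_0\le\|\xi\|\le R\rho_0$, with $\rho_0>0$. This defines $R$. By rescaling $\xi$, $\eta_0$ and the $f_\alpha$, it suffices to treat $\rho=\rho_0$.

Let $\eta(\xi):=\eta_0+P\xi+\sum_\alpha B_\alpha f_\alpha(C_\alpha\xi)$, and suppose that $\|\eta(\xi)\|<\theta\|\xi\|$ throughout the annulus. By the rank assumption, each $f_\alpha(C_\alpha\xi)$ is bounded there, so all the integrals below exist.

Every column $c$ of $W^\top B_\alpha$ lies in the kernel of $C_\alpha$. On each line parallel to $c$, the function $f_\alpha(C_\alpha\xi)$ is therefore constant, while $c^\top\nabla\varphi$ integrates to zero. By Fubini's theorem,
\[
\int\bigl(B_\alpha f_\alpha(C_\alpha\xi)\bigr)^\top W\nabla\varphi\,\mathrm d\xi=0 .
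\]
Also, $\int\nabla\varphi\,\mathrm d\xi=0$, and integration by parts gives
\[
-\int(P\xi)^\top W\nabla\varphi\,\mathrm d\xi=\tr(W^\top P)\int\varphi\,\mathrm d\xi .
\]
Adding these identities,
\[
\sigma\int\varphi\,\mathrm d\xi=-\int\eta(\xi)^\top W\nabla\varphi\,\mathrm d\xi\le\theta J,
\]
which contradicts~\eqref{eq:app}.\hfill\qed

\end{document}
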